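# Optimal Rate and Sample Complexity via Adaptive Step-Size and Batch-Size for Non-Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batch stochastic gradient descent (SGD) has two parameters, the step-size and the batch-size, and two costs, iterations and samples. We determine how far tuning the parameters can reduce the costs for non-convex objectives with Lipschitz gradient and Hessian, under noise of bounded variance. We give a rule under which SGD, without momentum, iterate averaging or variance reduction, stops at an $\epsilon$-stationary iterate after $\tilde O(\epsilon^{-7/4})$ iterations and $\tilde O(\epsilon^{-7/2})$ samples, in any dimension. No rule improves either exponent, so both costs can be minimized at once. The rule uses damped Chebyshev step-sizes, concentrates its samples at and just before the long steps, and restarts when the iterate leaves a small ball. We also show that the batch-size must be allowed to fall. If it never decreases, then the product of iterations and samples is $\Omega(\epsilon^{-11/2})$ for every step-size rule, against $\tilde O(\epsilon^{-21/4})$ for ours. Finally, step-sizes fixed in advance need $\Omega(\epsilon^{-2})$ iterations.

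**Index Terms:** Non-convex optimization, stochastic gradient descent, adaptive batch-size, long steps, lower bounds

## I. Introduction

Learning and estimation problems are commonly posed as the minimization of an expected cost, and solved by mini-batch stochastic gradient descent (SGD). The number of iterations measures sequential time, and the number of samples measures data and total work. Large batches and steps favor the first cost, while small ones favor the second.

A standard compromise is to hold the step-size constant and let the batch grow [1], [2]. Gao, Koppel and Ribeiro [3] ask for the best joint choice of the two parameters. Their two scale adaptive (TSA) scheme uses the step-size $1/L$ and enlarges the batch whenever a variance term starts to dominate the error bound. On non-convex problems it reaches gradient norm $\epsilon$ in $\tilde O(\epsilon^{-2})$ iterations. Its batch grows linearly, which amounts to $\tilde O(\epsilon^{-4})$ samples.

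If only the gradient is Lipschitz, these exponents cannot be improved [4], [5]. If the Hessian is also Lipschitz, better ones are known. With exact gradients, momentum gives $\epsilon^{-7/4}$ iterations [6], [7], which is optimal for deterministic first-order methods [8]. Fang, Lin and Zhang [9] obtain $\tilde O(\epsilon^{-7/2})$ samples for SGD with small steps, an averaged output and further conditions on the noise. Patitucci, Jiang and Mokhtari [10], building on [11], attain both exponents together, but replace the SGD update by an optimistic online learner. We know of no earlier guarantee on this class that takes noisy SGD itself below $\epsilon^{-2}$ iterations.

Such a guarantee requires steps much longer than $1/L$. Chebyshev step-sizes accelerate gradient descent on quadratics [12] and admit stable orderings [13], [14]. On general convex functions, predetermined long steps give a partial acceleration [15], [16] and provably no more [17], [18]. Noisy versions of these schedules are studied in [19]–[21]. In our setting there are two obstacles. A long step amplifies the noise of the steps before it, and negative curvature can interrupt a schedule while the objective is still far above its starting value.

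This paper overcomes both obstacles. Section II states the problem. Section III constructs step-sizes and batch-sizes that accelerate on quadratics at a polylogarithmic cost in samples. Section IV turns them into a scheme for non-convex problems. Section V proves that the scheme has optimal exponents in both costs, and that neither growing batches nor predetermined steps can match it. Table I summarizes the results.

**Table I.** Cost of reaching gradient norm $\epsilon$ with Lipschitz gradient and Hessian, up to logarithms.

| Method | Update | Iterations $K$ | Samples $N$ |
|---|---|---|---|
| TSA [3] | SGD | $\epsilon^{-2}$ | $\epsilon^{-4}$ |
| Small steps [9] | SGD, averaged output | $\epsilon^{-7/2}$ | $\epsilon^{-7/2}$ |
| Double optimism [10], batched | not SGD | $\epsilon^{-7/4}$ | $\epsilon^{-7/2}$ |
| **Theorem 1** | SGD | $\epsilon^{-7/4}$ | $\epsilon^{-7/2}$ |
| Any rule (Theorem 2) | SGD | $\ge\epsilon^{-7/4}$ | $\ge\epsilon^{-7/2}$ |
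| Non-decreasing batch (Theorem 3) | SGD | any $K$ | $\ge\epsilon^{-11/2}/K$ |
| Predetermined steps (Theorem 4) | SGD | $\ge\epsilon^{-2}$ | any $N$ |

## II. Problem Formulation

We minimize $F:\mathbb R^p\to\mathbb R$ using stochastic gradients $g(x,\xi)$ with independent samples $\xi$. The usual example is $F(x)=\mathbb E[f(x,\xi)]$ with $g=\nabla f$. A point $x$ is *$\epsilon$-stationary* if $\|\nabla F(x)\|\le\epsilon$.

**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz, and $F(x_0)-\inf F\le D$.

**Assumption 2.** For every $x$, $\mathbb E[g(x,\xi)]=\nabla F(x)$ and $\mathbb E\|g(x,\xi)-\nabla F(x)\|^2\le w$.

**Assumption 3.** The Hessian $\nabla^2F$ is $M$-Lipschitz in operator norm.

Mini-batch SGD draws a fresh set $S_k$ of $n_k\ge1$ samples and sets

$$x_{k+1}=x_k-\alpha_k\hat g_k,\qquad \hat g_k=\frac1{n_k}\sum_{\xi\in S_k}g(x_k,\xi).\tag{1}$$

An *SGD rule* chooses $n_k$ from the past. It then chooses the scalar $\alpha_k\ge0$ from the past and the current batch, as gradient clipping does. No other operation on the iterates is allowed. The first $K$ iterations use $N=\sum_{k<K}n_k$ samples.

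Throughout, $c$ and $C$ are positive absolute constants, and $\tilde O$ hides powers of logarithms that do not involve the dimension.

## III. Adaptive Batching in Quadratic Problems

Let $\nu(j)$ be the exponent of the largest power of two dividing $j$. Define

$$\vartheta_1=\frac\pi2,\qquad \vartheta_{2j}=\frac{\vartheta_j}2,\qquad \vartheta_{2j+1}=\frac\pi2-\frac{\vartheta_j}2,\qquad h_j=\frac1{\sin^2\vartheta_j}.$$

The $h_j$ are Chebyshev-type step-sizes, ordered as in Lebedev and Finogenov [13], and $h_j$ is of order $4^{\nu(j)}$. At certain eigenvalues they never forget an error. We damp them by taking a power slightly below one. Fix an integer $J\ge2$ and put

$$\eta_j=\frac{h_j^{\,1-1/J}}{L},\qquad \tau_i=\frac{4^{i-1}}L .\tag{2}$$

For $1\le i\le J$, a *cycle of level $i$* consists of the steps $\eta_1,\dots,\eta_{2^i-1}$. The batch at its $j$-th step will be proportional to the weight

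$$b_{i,j}=2^{\nu(j)-i}\max_{j<l\le2^i}\frac{2^{\nu(l)}}{l-j}.\tag{3}$$

The weight is large when step $j$ is long, or when a long step or the end of the cycle follows soon after it.

For an integer interval $I$, write $P_I(\lambda)=\prod_{j\in I}(1-\eta_j\lambda)$. Let $R_i=P_{[1,2^i)}$ be the polynomial of a whole cycle.

**Proposition 1.** *There is an absolute constant $C_0\ge1$ such that the following hold with $\Lambda=C_0J^9$, for $1\le i\le J$ and $j$ ranging over $[1,2^i)$.*

*(a) $\max_j\eta_j\le\tau_i$, $\ \sum_j\eta_j\le\frac43\tau_i$, $\ 0<b_{i,j}\le1$, and $\sum_jb_{i,j}\le2J^3$.*

*(b) For $\lambda\in[0,L]$, $\ |R_i(\lambda)|\le(1+\tau_i\lambda/18)^{-1}$ and $|P_{[1,j]}(\lambda)|\le\Lambda$.*

*(c) Let $0\preceq H\preceq LI$ and $\|e_j\|\le\theta/\sqrt{b_{i,j}}$. Put $v_0=0$ and $v_j=(I-\eta_jH)v_{j-1}-\eta_je_j$. Then*

$$\max_j\|v_j\|\le\Lambda\tau_i\theta,\qquad \|Hv_{2^i-1}\|\le\Lambda\theta,\qquad \sum_j\eta_j\|e_j\|^2\le\Lambda\tau_i\theta^2 .$$

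*Proof.* See Appendix A. ∎

By (b), a cycle of $2^i$ steps does the work of order $4^i$ steps of size $1/L$. The accuracy required in (c) costs about $wb_{i,j}/\theta^2$ samples at step $j$. By (a), a whole cycle therefore costs only polylogarithmically more than one gradient of accuracy $\theta$, apart from one sample per step. The errors $e_j$ may be adversarial, so they can also absorb the failure of $F$ to be quadratic.

## IV. Adaptive Batching in Non-Convex Problems

We run the cycles inside balls on which $F$ is nearly quadratic. As in [3], the scheme has an inner and an outer time-scale.

### A. Restarted Two Scale Scheme

*Initialization.* Let $r=C_1J$, where $C_1\ge8$ is an absolute integer so large that, for all $J\ge2$,

$$\Lambda\le r^9,\qquad (72/73)^r\le4^{-J}r^{-22}.\tag{4}$$

Given an accuracy $\epsilon$ and a failure probability $\zeta\in(0,1)$, set

$$\tau=\tau_{J+1},\qquad \delta=\frac{\tau\epsilon}2,\qquad \theta=\frac{\epsilon}{2r^{22}},$$

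$$B=2+\frac{192\,rD}{\tau\epsilon^2},\qquad \bar K=2r\sqrt{L\tau}\,B,\qquad q=\lceil8\log(4\bar K/\zeta)\rceil .$$

We call $J$ *admissible* if

$$r^{24}M\tau^2\epsilon\le1.\tag{5}$$

*Batches.* A batch of weight $b$ consists of $q$ groups of $1+\lfloor72wb/\theta^2\rfloor$ samples. Its *tolerance* is $\theta/\sqrt b$. It is *accepted* if more than half of the group means lie within $2\theta/(3\sqrt b)$ of the overall mean $\hat g$. A rejected batch counts as an iteration with $\alpha_k=0$, and another is drawn.

(1) *Inner time-scale.* Stage $i\le J$ runs $r$ cycles of level $i$ inside the ball of radius $\delta$ about its starting point. A step that would reach or cross the boundary is shortened to end on it, and the stage is then *interrupted*. Stage $J+1$ either certifies stationarity or takes a single step to the boundary, of size at most $\tau$. The latter also counts as an interruption.

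(2) *Outer time-scale.* A completed stage $i$ is followed by stage $i+1$. An interrupted stage is followed by stage 1, which begins a new *epoch*.

**Algorithm 1: Restarted Two Scale Scheme**

1. Set $x=x_0$ and $i=1$.
2. Set $z=x$. If $i=J+1$, go to line 5.
3. Repeat $r$ times, for $j=1,\dots,2^i-1$:
   - Obtain an accepted batch of weight $b_{i,j}$, with mean $\hat g$.
   - If $\|x-\eta_j\hat g-z\|<\delta$, set $x\leftarrow x-\eta_j\hat g$.
   - Otherwise set $x\leftarrow x-\alpha\hat g$, with $\alpha\in(0,\eta_j]$ chosen so that $\|x-z\|=\delta$ afterwards. Set $i=1$ and go to line 2.
4. Set $i\leftarrow i+1$ and go to line 2.
5. Obtain an accepted batch of weight 1, with mean $\hat g$. If $\|\hat g\|<\epsilon/2$, **return** $x$. Otherwise set $x\leftarrow x-\delta\hat g/\|\hat g\|$ and $i=1$, and go to line 2.

Every update has the form (1), and the output is the last iterate.

**Proposition 2.** *Let Assumptions 1 and 3 hold and let $J$ be admissible. Suppose every accepted mean is within its tolerance of the true gradient. Then Algorithm 1 returns an $\epsilon$-stationary point within $B$ epochs.*

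*Proof.* See Appendix B. ∎

An interruption can raise $F$ by much more than an epoch gains, because it leaves directions of high curvature excited. The proof therefore compares $F$ only at the starting points of interrupted stages. Whatever excitation survives until the next such point is paid for by the next interruption.

**Remark 1.** Restarting on leaving a ball, and splitting the spectrum of a frozen Hessian, come from [9] and [7]. The acceptance test is the majority device of [22], [23]. Products over subintervals of a fractal Chebyshev schedule are bounded in [14]. The new ingredients are the damping (2), the weights (3), and the accounting for interrupted cycles.

## V. Performance Analysis

### A. Rate and Sample Complexity

**Theorem 1.** *Let Assumptions 1–3 hold and let $J$ be admissible. With probability at least $1-\zeta$, Algorithm 1 returns an $\epsilon$-stationary iterate with*

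$$K\le q\bar K,\qquad N\le q^2\Big(\bar K+288\,r^{49}B\,\frac w{\epsilon^2}\Big).\tag{6}$$

*In particular, if $\epsilon\le\min\{cL^2/M,\ (MD^2)^{1/3}\}$ and $J$ is the largest admissible integer, then*

$$K=\tilde O\!\left(\frac{DL^{1/2}M^{1/4}}{\epsilon^{7/4}}\right),\qquad N=\tilde O\!\left(\frac{DL^{1/2}M^{1/4}}{\epsilon^{7/4}}+\frac{DwM^{1/2}}{\epsilon^{7/2}}\right).\tag{7}$$

*Proof.* See Appendix C. ∎

The same scheme is fully accelerated near the minimizer of a strongly convex problem.

**Corollary 1.** *Let Assumptions 1–3 hold, and let $F$ be $\ell$-strongly convex with $\kappa=L/\ell$. Let $J\ge2$ be least with $4^J\ge\kappa$, and suppose $r^{24}M\tau^2\sqrt{\ell D}\le1$. For $\Delta\le D/4$, repeated runs of Algorithm 1 reach $F-\inf F\le\Delta$ with probability at least $1-\zeta$, using*

$$K=\tilde O\big(\sqrt\kappa\log(D/\Delta)\big),\qquad N=\tilde O\big(\sqrt\kappa\log(D/\Delta)+w/(\ell\Delta)\big).$$

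*Proof.* See Appendix C. ∎

The corresponding bounds for TSA, which are global and do not use Assumption 3, are of order $\kappa\log(D/\Delta)$ and $\kappa w/(\ell\Delta)$.

### B. Lower Bounds

Call a problem *normalized* if it satisfies Assumptions 1–3 with $L=M=D=w=1$. A rule *succeeds within $(K,N)$* if it reaches an $\epsilon$-stationary iterate using at most $K$ iterations and $N$ samples. In the next two theorems, $\epsilon\le c$ and the rule may even know $F$.

**Theorem 2.** *If $K\le c\epsilon^{-7/4}$ or $N\le c\epsilon^{-7/2}$, there is a normalized problem on which no SGD rule succeeds within $(K,N)$ with probability above $1/10$.*

*Proof.* See Appendix D. ∎

Both exponents in Theorem 1 are therefore optimal. The sample bound is a rescaling of the argument in [5], included for completeness.

The next theorem applies to every method whose batch is constant or growing.

**Theorem 3.** *If $KN\le c\epsilon^{-11/2}$, there is a normalized problem on which no SGD rule with $n_0\le n_1\le\cdots$ succeeds within $(K,N)$ with probability above $1/10$.*

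*Proof.* See Appendix D. ∎

With such batches, any factor saved on $\epsilon^{-2}$ iterations is paid back in samples. At the optimal iteration count the price is $\epsilon^{-15/4}$ samples. This exponent is attained by replacing all weights in Algorithm 1 by one. Allowing the batch-size to fall thus saves a factor $\epsilon^{-1/4}$, up to logarithms.

Feedback in the step-size is also necessary, in contrast with the convex case [15].

**Theorem 4.** *For any fixed $\alpha_0,\dots,\alpha_{K-1}\ge0$ there is a normalized, noiseless, one-dimensional problem with $|F'(x_k)|\ge c/\sqrt K$ for all $k\le K$.*

*Proof.* See Appendix E. ∎

Related slow examples for gradient methods appear in [24], [25].

## VI. Conclusions

For non-convex objectives with Lipschitz Hessian, the step-size and batch-size alone make SGD optimal in iterations and samples together, up to logarithms. To achieve this, the step-size must react to the trajectory and the batch-size must sometimes decrease.

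These are complexity results. The constants and logarithmic powers are large, the scheme uses the problem constants, and we report no experiments. The lower bounds concern the iterates of (1), rather than averages of them, and use general oracles satisfying Assumption 2. We leave open the correct logarithmic factors, and whether further smoothness lowers the sample complexity of (1).

## Appendix A: Proof of Proposition 1

By scaling we may take $L=1$.

**The undamped steps.** The definition gives $h_{2j}+h_{2j+1}=h_{2j}h_{2j+1}=4h_j$. Hence

$$(1-h_{2j}\sin^2\phi)(1-h_{2j+1}\sin^2\phi)=1-h_j\sin^22\phi .$$

By induction, for $a\ge1$ and $m$ a power of two,

$$\prod_{j=am}^{am+m-1}(1-h_j\sin^2\phi)=1-h_a\sin^2(m\phi).\tag{8}$$

For odd $j$ we have $\vartheta_j\in[\pi/4,\pi/2]$. Since $\vartheta_j^{-2}\le h_j$ and $h_{2j}\le4h_j$, it follows that for $j\le2^J$,

$$4^{\nu(j)}/3\le h_j\le2\cdot4^{\nu(j)},\qquad h_j/6\le\eta_j\le h_j.\tag{9}$$

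The $h_j$ with $2^s\le j<2^{s+1}$ sum to $4^s$. This proves the step-size bounds in (a).

**The weights.** Since $l-j\ge2^{\min\{\nu(j),\nu(l)\}}$, we have $b_{i,j}\le1$. The choice $l=j+2^{\nu(j)}$ shows that the maximum in (3) is at least 2. A maximizer therefore has $d=l-j<2^{\nu(l)}$, and so $\nu(j)=\nu(d)$. Thus

$$\sum_jb_{i,j}\le2^{-i}\sum_{l\le2^i}2^{\nu(l)}\sum_{d<2^i}\frac{2^{\nu(d)}}d\le\Big(1+\frac i2\Big)i^2\le2J^3 .$$

**Undamped products over intervals.** Let $I\subset[1,2^J]$ be a nonempty interval, and let $l$ be its unique index with largest $\nu$. For $\mu=\sin^2\phi$ we claim that

$$\prod_{j\in I}|1-h_j\mu|\le\max\{1,\,2\cdot4^{\nu(l)}\mu\}\,\max\{1,|I|^2\mu\}^2.\tag{10}$$

The part of $I$ before $l$ has length less than $2^{\nu(l)}$. Split it according to the binary digits of its length, with the largest block next to $l$. Each block has the form (8) with $a$ odd, so it contributes at most one.

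The rest of $I$ has length at most $2^{\nu(l)}$. Split it, starting from $l$, into blocks whose lengths $m_1>m_2>\cdots$ are powers of two. We use $\sin^2(m\phi)\le\min\{1,m^2\mu\}$. By (8) and (9), the first block contributes at most $\max\{1,2\cdot4^{\nu(l)}\mu\}$.

Block $s+1$ starts at an odd multiple of $m_s$, so its coefficient satisfies $h_a\le2(m_s/m_{s+1})^2$. With $y_s=\max\{1,m_s^2\mu\}$, it contributes at most

$$2\,\frac{y_s}{y_{s+1}}-1\le\Big(\frac{y_s}{y_{s+1}}\Big)^2 .$$

These factors telescope to at most $y_1^2$, which proves (10).

**Damping.** Put $\gamma=1-1/J$ and $\lambda=\mu^\gamma$, so that $\eta_j\lambda=(h_j\mu)^\gamma$. We have

$$|1-y^\gamma|\le|1-y|\quad(y\ge0),\qquad |1-y^\gamma|\le\gamma|1-y|\quad(y\ge1).\tag{11}$$

By (9), $h_j\mu\ge1$ whenever $2^{\nu(j)}\ge\sqrt{3/\mu}$. At least $|I|\sqrt\mu/4-1$ indices of $I$ have this property. With $y=|I|\sqrt\mu$, (10) and (11) give

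$$|P_I(\lambda)|\le4\Big(1+\frac{4^{\nu(l)}}{|I|^2}\Big)\max\{1,y\}^6e^{-y/(4J)}\le CJ^6\Big(1+\frac{4^{\nu(l)}}{|I|^2}\Big).\tag{12}$$

**Part (b).** For $I=[1,j]$ we have $2^{\nu(l)}\le|I|$, so (12) gives the second bound.

By (8), the undamped polynomial of a cycle is $U_i=\prod_{s=0}^{i-1}\cos^2(2^s\phi)$. It satisfies $U_i\le\cos^2(2^{i-1}\phi)$ and

$$4^{i-1}\mu U_i\le4^{i-1}\mu U_{i-1}=\sin^2(2^{i-1}\phi).$$

Adding these and using (11) gives $|R_i(\lambda)|\le(1+4^{i-1}\mu)^{-1}$. If $\lambda\ge4^{-J}$, then $\mu\ge\lambda/16$ and the first bound follows. If $\lambda<4^{-J}$, every factor of $R_i$ lies in $[0,1]$, and the factor with $j=2^{i-1}$ is at most $1-4^{i-1}\lambda/18$.

**Part (c).** By (3), (9) and (12), for $j\le t\le2^i$,

$$\eta_j\max_{\lambda\in[0,1]}|P_{(j,t]}(\lambda)|\le CJ^64^ib_{i,j}^2.\tag{13}$$

Now $v_t=-\sum_{j\le t}\eta_jP_{(j,t]}(H)e_j$. Since $b_{i,j}^{3/2}\le b_{i,j}$, part (a) gives $\|v_t\|\le CJ^94^i\theta$.

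Taking $t=2^i$ in (13) gives the same bound for $(I-\eta_{2^i}H)v_{2^i-1}$. Subtracting and using $\eta_{2^i}\ge4^i/18$ yields $\|Hv_{2^i-1}\|\le CJ^9\theta$.

Finally, (13) with $t=j$ gives $\eta_j\|e_j\|^2\le CJ^64^ib_{i,j}\theta^2$. Summing over $j$ completes the proof. ∎

## Appendix B: Proof of Proposition 2

A returned point has gradient norm at most $\epsilon/2+\theta\le\epsilon$, so it remains to count interruptions. Let the $t$-th interrupted stage have level $i_t$ and starting point $z_t$, and put

$$E_t=\frac{\delta^2}{48\,r\,\tau_{i_t}} .$$

We will show that

$$F(z_{t+1})\le F(z_t)-2E_t+E_{t+1}.\tag{14}$$

Write $i=i_t$, $i'=i_{t+1}$ and $\rho=10r\Lambda^2\tau\theta$. Since $\delta=r^{22}\tau\theta$, (4) gives $\rho\le\delta/r^2$.

**The quadratic model.** Let $Q$ be the second-order Taylor polynomial of $F$ at $z_t$, with Hessian $H$. Consider the completed stage $i-1$ that precedes $z_t$, if $i\ge2$, and all iterates from $z_t$ to $z_{t+1}$. They lie within $(J+1)\delta$ of $z_t$. On that ball, (5) gives

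$$\|\nabla F-\nabla Q\|\le\theta,\qquad |F-Q|\le J\delta\theta\le\frac{\delta^2}{r^4\tau}.\tag{15}$$

Each step of weight $b$ thus has the form $x\leftarrow x-\alpha(\nabla Q(x)+e)$ with $\|e\|\le2\theta/\sqrt b$.

Split the space into the spectral subspaces of $H$,

$$\mathcal N:\ \lambda\le0,\qquad \mathcal S:\ 0<\lambda\le1/\tau_i,\qquad \mathcal F:\ \lambda>1/\tau_i.$$

Both $Q$ and the recursion split accordingly. Proposition 1 applies on $\mathcal S$ and $\mathcal F$ with $2\theta$ in place of $\theta$. In particular, the linear part of a whole cycle is non-expansive there.

If $i=1$ then $\mathcal F=\{0\}$. In general, let $d(x)$ be the $\mathcal F$-component of $x$ minus the minimizer of $Q$ on $\mathcal F$.

**Step 1: the $\mathcal F$-component hardly moves.** Let $i\ge2$, and let $g=Hd(z_t)$ be the $\mathcal F$-component of $\nabla Q(z_t)$. Stage $i-1$ began within $\delta$ of $z_t$, and $|R_{i-1}|\le72/73$ on $\mathcal F$. Using Proposition 1(c), (4) and $L\delta=4^Jr^{22}\theta$,

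$$\|g\|\le(72/73)^r(\|g\|+L\delta)+2r\Lambda\theta\le\tfrac12\|g\|+3r\Lambda\theta.$$

Hence $\|g\|\le6r\Lambda\theta$ and $\|d(z_t)\|\le6r\Lambda\tau\theta$.

Suppose $i\le J$. At the start of each cycle of the interrupted stage, $\|d\|\le8r\Lambda\tau\theta$. Within a cycle, Proposition 1(b) and (c) then give

$$\|d\|\le8r\Lambda^2\tau\theta+2\Lambda\tau\theta\le\rho.$$

The shortened step ends between two points obeying this bound, so it obeys it too. If $i=J+1$, the single step changes $d$ by at most $\tau(\|g\|+2\theta)$, and again $\|d\|\le\rho$.

**Step 2: the other components descend.** The interrupted stage moves the iterate by exactly $\delta$. Its component in $\mathcal N\oplus\mathcal S$ therefore moves by at least $\delta-2\rho\ge\delta/2$.

On that subspace, consider a step $u=-\alpha(\nabla Q+e)$ with $0<\alpha\le\tau_i$. It changes $Q$ by at most

$$\langle\nabla Q,u\rangle+\frac{\|u\|^2}{2\alpha}=-\frac{\|u\|^2}{2\alpha}-\langle e,u\rangle\le-\frac{\|u\|^2}{4\alpha}+\alpha\|e\|^2.\tag{16}$$

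The step-sizes of the stage sum to at most $\frac43r\tau_i$. By Cauchy–Schwarz and Proposition 1(c), the total change of $Q$ on $\mathcal N\oplus\mathcal S$ is at most

$$-\frac{3\delta^2}{64\,r\tau_i}+4r\Lambda\tau\theta^2\le-2E_t+4r\Lambda\tau\theta^2.\tag{17}$$

Apply (15) at the point that has the $\mathcal F$-component of $z_t$ and the other components of the exit point. Since $4r\Lambda\tau\theta^2\le\rho^2/\tau$, this gives

$$\inf F\le F(z_t)-2E_t+\frac{2\delta^2}{r^4\tau}\le F(z_t)-E_t.\tag{18}$$

This bound does not require a further interruption to exist.

**Step 3: the following stages remove the excitation.** Before $z_{t+1}$ come the completed stages $1,\dots,i'-1$, which contain at most $Jr$ cycles. We treat the three subspaces in turn.

On $\mathcal N$, (16) holds for every $\alpha>0$. Each cycle therefore raises $Q$ by at most $4\Lambda\tau\theta^2$.

On $\mathcal S$, consider a cycle of level $s$ with initial gradient $g$ and final error $v$, and put $R=R_s(H)$. It changes $Q$ by

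$$-\tfrac12\langle g,H^{-1}(I-R^2)g\rangle+\langle Rg,v\rangle+\tfrac12\langle v,Hv\rangle.$$

By Proposition 1(b), the first term is at most $-\tau_s\|Rg\|^2/18$. Also $\|v\|\le2\Lambda\tau_s\theta$ and $\|Hv\|\le2\Lambda\theta$. Maximizing over $\|Rg\|$ bounds the change by $20\Lambda^2\tau\theta^2$. This argument applies to any set of positive eigenvalues.

On $\mathcal F$, we have $d(z_{t+1})=\Pi(H)d+v$, where $\|d\|\le\rho$ and $\Pi$ is the product of the cycle polynomials. Proposition 1(c) gives $\|v\|\le2Jr\Lambda\tau\theta\le\rho$ and likewise $\|Hv\|\le\rho/\tau$. Moreover $|\Pi|\le1$ and $\lambda|\Pi(\lambda)|\le72/\tau_{i'}$. The latter follows from Proposition 1(b) if $i'\ge2$, and from $\lambda\le1/\tau_1$ if $i'=1$. Hence

$$\|d(z_{t+1})\|\le2\rho,\qquad \|Hd(z_{t+1})\|\le73\rho/\tau_{i'}.$$

So on $\mathcal F$, the value of $Q$ at $z_{t+1}$ exceeds its minimum, and therefore its value at $z_t$, by at most $73\rho^2/\tau_{i'}$.

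**Step 4: summation.** Combine these bounds with (15) and (17). Since $(4r\Lambda+24Jr\Lambda^2)\tau\theta^2\le\rho^2/\tau$ and $r\ge16$,

$$F(z_{t+1})-F(z_t)\le-2E_t+\frac{75\,\delta^2}{r^4\tau_{i'}}\le-2E_t+E_{t+1}.$$

This is (14).

For the stages before $z_1$, expand $F$ at $x_0$ and apply Step 3 with all positive eigenvalues placed in $\mathcal S$. This gives $F(z_1)-E_1\le F(x_0)$.

By (14), the quantity $F(z_t)-E_t$ falls by at least $\delta^2/(48r\tau)$ from each interruption to the next. By (18), it stays above $\inf F$. There are therefore at most $1+48r\tau D/\delta^2=B-1$ interruptions. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Consider a batch with tolerance $\theta'$, conditionally on the past. By Chebyshev's inequality, each group mean is within $\theta'/3$ of the gradient with probability at least $7/8$. Call the batch *good* if more than half of its groups are. By Hoeffding's inequality, it is good with probability at least $1-e^{-q/4}$.

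Two majorities intersect, so the mean of a good accepted batch is within $\theta'$ of the gradient. A good batch is accepted whenever its mean is within $\theta'/3$ of the gradient. The rejection probability is thus at most $e^{-q/4}+1/(8q)\le1/4$.

Take a union bound over the first $\lfloor\bar K\rfloor$ scheduled steps. Except with probability

$$\bar K(qe^{-q/4}+4^{-q})\le4\bar Ke^{-q/8}\le\zeta,$$

each is accepted within $q$ draws and meets its tolerance.

An epoch has at most $r2^{J+1}=2r\sqrt{L\tau}$ scheduled steps. By Proposition 2, the algorithm has therefore stopped within these steps, since otherwise continuing with exact gradients would contradict that proposition. The weights in an epoch sum to at most $2rJ^4+1\le r^5$, and $72/\theta^2=288r^{44}/\epsilon^2$. This proves (6).

If $\epsilon\le cL^2/M$, then $J=2$ is admissible. The largest admissible $J$ is $O(\log(L^2/(M\epsilon)))$ and satisfies

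$$c\,r^{-12}(M\epsilon)^{-1/2}\le\tau\le(M\epsilon)^{-1/2}.$$

When $\epsilon^3\le MD^2$, this gives $B=\tilde O(DM^{1/2}\epsilon^{-3/2})$, and (7) follows. ∎

**Corollary 1.** In run $t=1,\dots,\lceil\log_4(D/\Delta)\rceil$, use the accuracy $\epsilon_t=2^{-t}\sqrt{2\ell D}$ and the gap bound $4^{1-t}D$. Divide $\zeta$ equally among the runs. The hypothesis makes $J$ admissible in every run.

By strong convexity, run $t$ ends with gap at most $\epsilon_t^2/(2\ell)=4^{-t}D$. Since $1\le\ell\tau\le16$, every run has $B\le2+384r$ and $L\tau\le16\kappa$. Now sum (6) over $t$. ∎

## Appendix D: Proofs of Theorems 2 and 3

It suffices to construct problems whose constants $L,M,D,w$ are bounded by an absolute constant. Dividing the objective and the oracle by that constant changes $\epsilon$ only by a constant factor. In this appendix, $\delta=\sqrt\epsilon$.

### A. The chain function

For $y\in\mathbb R^T$, let $\operatorname{prog}_a(y)$ be the largest $i$ with $|y_i|>a$, or zero if there is none. We use the function of Carmon et al. [4],

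$$G_T(y)=-\Psi(1)\Phi(y_1)+\sum_{i=2}^T\big[\Psi(-y_{i-1})\Phi(-y_i)-\Psi(y_{i-1})\Phi(y_i)\big].$$

Here $\Phi(s)=\sqrt e\int_{-\infty}^se^{-t^2/2}dt$. Also $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$, and $\Psi(s)=0$ otherwise. The following facts are proved in [4], [5].

- **(G1)** The gradient and Hessian are Lipschitz with absolute constants, and $\|\nabla G_T\|_\infty\le23$.
- **(G2)** $\operatorname{prog}_0(\nabla G_T(y))\le\operatorname{prog}_{1/2}(y)+1$.
- **(G3)** If $y_T=0$, then $\|\nabla G_T(y)\|>1$.

Since $0\le\Psi(s)\Phi(s')<12$, the formula also gives

- **(G4)** $G_T(0)<0$ and $G_T(y)\ge-12(\operatorname{prog}_{1/2}(y)+1)$.

### B. The sample bound

Following [5], take $F(z)=\delta^3G_T(z/\delta)$ with $T=\lfloor\delta^{-3}\rfloor$ and $z_0=0$. The oracle multiplies the gradient coordinates beyond $\operatorname{prog}_0(z)$ by $\xi/\epsilon^2$, where $\xi$ is Bernoulli with mean $\epsilon^2$. By (G1) and (G2), its variance is at most $23^2$.

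The value of $\operatorname{prog}_0$ can rise only by one at a time, and only when the batch contains a sample with $\xi=1$. By (G3), success needs $T$ such samples. By Markov's inequality, this has probability at most $N\epsilon^2/T$. That is at most $1/10$ when $N\le c_1\epsilon^{-7/2}$, for a suitable absolute $c_1>0$.

In the remaining cases of both theorems we may assume $K\le\epsilon^{-2}$. Indeed, in Theorem 3, $N>c_1\epsilon^{-7/2}$ implies

$$K\le(c/c_1)\,\epsilon^{-2}.\tag{19}$$

### C. The main construction

The objective has three parts. A chain limits the progress of one step. A second part converts noise into permanent increases of the objective. A quadratic part limits how often long steps can occur.

Let $T=\lfloor\epsilon^{-2}\rfloor+2$ and $d=5N^2$. The variables are $z\in\mathbb R^T$, blocks $u^1,\dots,u^T\in\mathbb R^d$, and blocks $v^0,\dots,v^T\in\mathbb R^d\otimes\mathbb R^T$.

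Fix smooth non-decreasing functions $\varphi$ and $\chi$ such that:

- $\varphi(0)=0$, $\ \varphi=1$ on $[1,\infty)$, and $\varphi'\le2$;
- $\chi(s)=s$ for $s\ge-1$, and $\chi$ is constant on $(-\infty,-2]$.

Let $A$ be the diagonal matrix of the $T$ Chebyshev nodes $\lambda_1,\dots,\lambda_T$ of $[0,1]$. Let $o=T^{-1/2}(1,\dots,1)$. Define

$$W=\delta^3G_T(z/\delta)+14\delta^3\sum_j\varphi\big(\|u^j\|^2/\delta^2\big),\qquad F=\chi(W)+\frac12\sum_j\langle v^j,(I\otimes A)v^j\rangle .$$

Initially $v^0=e_1\otimes o$ and all other variables vanish.

We have $\|\nabla W\|\le C\delta^2\sqrt T\le C$. By (G1) and the block structure, the gradient and Hessian of $W$ are $C$-Lipschitz. Hence $L,M,D\le C$.

The sample $\xi$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$. The oracle returns $\nabla F$ with two additions, whenever the indicated blocks exist:

- it adds $\xi$ in the first block $u^j$ of norm less than $\delta$, which we call *active*;
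- it adds $\xi\otimes o$ in the first of $v^1,\dots,v^T$ that equals zero.

The oracle is unbiased, and its variance is at most 2.

With probability at least $9/10$, the first $N$ samples lie on distinct axes. Work on this event. The batch averages $\bar\xi_k$ are then orthogonal, with $\|\bar\xi_k\|^2=1/n_k$. Suppose that an iterate $x_{K'}$ reached within $(K,N)$ is $\epsilon$-stationary. We derive a contradiction.

### D. Useful long steps need large batches

We claim that

$$\sum_{k<K'}\min\{\alpha_k,\ \epsilon^{-1/2},\ \epsilon^{3/2}n_k\}\ge c_2\,\epsilon^{-2}\tag{20}$$

for an absolute $c_2>0$.

As long as $W\ge-1$, we have $\chi'(W)=1$. Then (G2) and $K<T$ keep the last coordinate of $z$ at zero, and (G3) gives $\|\nabla F\|>\epsilon$. So there is a first time $k_*\le K'$ with $W<-1$. Sums in this subsection are over $k<k_*$. Put

$$a_k=\alpha_k\delta,\qquad \beta_k=\frac{\alpha_k^2}{n_k\delta^2}=\frac{a_k^2}{n_k\epsilon^2}.$$

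The variable $y=z/\delta$ obeys $y_{k+1}=y_k-a_k\nabla G_T(y_k)$. When $\operatorname{prog}_{1/2}$ first reaches $j$, all coordinates beyond $j$ vanish, by (G2). By (G1), reaching $j+1$ then takes further steps with $23\sum a_k>1/2$. Therefore

$$\operatorname{prog}_{1/2}(y_{k_*})\le\sum_k\min\{46a_k,1\}.\tag{21}$$

A block $u^j$ whose norm reaches $\delta$ has zero gradient and receives no more noise, so it is frozen. Let $m_*$ blocks be frozen at time $k_*$.

For the active block, put $\varrho=\|u^j\|^2/\delta^2<1$. By orthogonality, its next value is

$$\varrho^+=\big(1-28a_k\varphi'(\varrho)\big)^2\varrho+\beta_k\ \ge\ \varrho-112\min\{a_k,1\}+\beta_k.\tag{22}$$

Every step with $\beta_k\ge1$ freezes a block, so there are at most $m_*$ such steps. Let $\mathcal O$ be the set of the other steps, and put $S=\sum_{\mathcal O}\min\{a_k,1\}$.

Sum (22) over the steps that do not freeze a block. The increments of $\varrho$ total at most one per block. The freezing steps in $\mathcal O$ each have $\beta_k<1$. Hence

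$$\sum_{\mathcal O}\beta_k\le2m_*+1+112S.$$

On the other hand, $W<-1$, (G4) and (21) give

$$12(1+m_*+46S)-14m_*>\delta^{-3}.$$

Eliminating $m_*$ yields

$$\sum_{\mathcal O}\big(664\min\{a_k,1\}-\beta_k\big)>\delta^{-3}-13.$$

A term is positive only if $a_k<664\,n_k\epsilon^2$. Each term is thus at most $664^2\min\{a_k,1,n_k\epsilon^2\}$. Dividing by $\delta$ proves (20).

### E. Long steps are rare

Let $P$ be a polynomial of degree at most $m<T$. Expand it in the Chebyshev polynomials of $[0,1]$. They are orthogonal on the nodes, and the one of degree $j$ has modulus at most $e^{2j/\sqrt s}$ at $-1/s$. By Cauchy–Schwarz,

$$|P(-1/s)|\le\sqrt{2T}\,e^{2m/\sqrt s}\Big(\frac1T\sum_iP(\lambda_i)^2\Big)^{1/2}.\tag{23}$$

Suppose a $v$-block equals $a\otimes o$ at time $k$, with $a\ne0$. It cannot return to zero, because a nonzero polynomial of degree less than $T$ cannot vanish at all nodes. It therefore receives no more noise.

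Its gradient at time $K'$ is $a\otimes P(A)o$, where $P(\lambda)=\lambda\prod_{l=k}^{K'-1}(1-\alpha_l\lambda)$. This gradient has norm at most $\epsilon$. Apply (23), together with $\epsilon\sqrt{2T}\le2$ and $\log(1+x)\ge\frac12\min\{x,1\}$. For $s\ge1$ we obtain

$$\sum_{l=k}^{K'-1}\min\{\alpha_l,s\}\le4(K'-k+1)\sqrt s+2s\log\frac{2s}{\|a\|}.\tag{24}$$

**The iteration bound in Theorem 2.** Apply (24) to $v^0$ with $k=0$ and $s=\epsilon^{-1/2}$. By (20),

$$c_2\epsilon^{-2}\le4(K+1)\epsilon^{-1/4}+C\epsilon^{-1/2}\log(1/\epsilon).$$

This is false when $K\le c\epsilon^{-7/4}$ and $c$ is small. ∎

**Theorem 3.** Here $N\le\epsilon^{-6}$. Among the last $m$ steps, take the first with $\alpha_k\ge1$, if there is one. It creates a $v$-block with $\|a\|\ge N^{-1/2}$, so (24) applies to all later steps. For $1\le s\le\epsilon^{-1/2}$, in either case,

$$\sum_{\text{last }m\text{ steps}}\min\{\alpha_l,s\}\le5m\sqrt s+Cs\log(1/\epsilon).\tag{25}$$

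Because the batch-size is non-decreasing, the $m$-th step from the end uses at most $N/m$ samples. For each power of two $m\le K'$, consider the steps whose positions from the end lie in $[m,2m)$. Apply (25) to the last $\min\{2m,K'\}$ steps with

$$s=\max\big\{1,\ \min\{\epsilon^{-1/2},\ \epsilon^{3/2}N/m\}\big\}.$$

Their contribution to (20) is at most

$$10m+10\,\epsilon^{3/4}\sqrt{Nm}+C\epsilon^{-1/2}\log(1/\epsilon).$$

Summing over $m$ gives

$$c_2\epsilon^{-2}\le C\big(K+\epsilon^{3/4}\sqrt{KN}+\epsilon^{-1/2}\log^2(1/\epsilon)\big).$$

For small $c$, this contradicts (19) and $KN\le c\epsilon^{-11/2}$. ∎

## Appendix E: Proof of Theorem 4

The statement covers all step-size sequences, so by rescaling it again suffices to bound the problem constants by an absolute constant.

Let $\gamma=K^{-1/2}$. Fix a smooth non-decreasing $\psi$ that equals 0 on $(-\infty,-1]$ and 1 on $[0,\infty)$, and put

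$$F_0(x)=-\int_0^x(\gamma+\psi(s))\,ds.$$

Call a step long if $\alpha_k\ge3$. The long steps cut the iterates into runs joined by short steps. A run may consist of a single iterate.

Apply the steps of one run to $F_0$, starting from $y$. The endpoint is continuous in $y$. It is nonnegative for $y=0$ and at most $-1$ for $y=-1-3K\gamma$. Some $y$ between these values therefore makes the run end at 0. Its iterates lie in $[y,0]$, where $|F_0'|\ge\gamma$.

On $[y-1,1]$ we have $|F_0|\le\gamma(2+3K\gamma)+1\le6$. Multiply $F_0$ by a smooth cutoff supported in this interval and equal to one near $[y,0]$. The cutoff can be chosen so that the product and its first three derivatives are bounded by an absolute constant.

Translate these pieces so that each run starts where the preceding long step lands. A long step has length $\alpha_k(1+\gamma)\ge3$, so the supports are disjoint. Their sum $F$ has $L,M,D\le C$, and gradient descent on $F$ follows the prescribed runs. Hence $|F'(x_k)|\ge\gamma$ for all $k\le K$. ∎
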